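# Three layered logistic networks need d − o(d) hidden units to approximate the a posteriori probabilities of pairwise binary models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two categories described by $d$ binary features with pairwise interactions. By a construction of Ito and Srinivasan, a three layered network with $d+1$ logistic hidden units approximates the a posteriori probability with arbitrary accuracy. We prove that, for almost every choice of the interactions, arbitrary accuracy requires at least $d-O(d^{39/40})$ units. This is asymptotically twice the bound obtained by counting parameters. The weights are unrestricted. The lower bound holds for every activation function definable in an o-minimal structure, including the logistic, softplus and ReLU functions. It cannot be raised to $d-o(\sqrt d)$, because $d-\sqrt{2d}+O(1)$ logistic units suffice on a nonempty open set of problems.

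## 1. Introduction

The Bayesian decision between two categories is governed by the log ratio

$$g(x)=\log P(\omega_1|x)-\log P(\omega_2|x), \tag{1}$$

and $P(\omega_1|x)=\sigma(g(x))$, where $\sigma$ is the logistic function. For normal distributions on $\mathbf R^d$, Funahashi [4] approximated $\sigma(g)$ with $2d$ hidden units. Ito and Srinivasan [6] showed that $d+1$ units suffice for a quadratic $g$, and later treated several categories [7].

For distributions with a density there is little room for improvement. A network with fewer than $d$ hidden units is constant in some direction, whereas a nondegenerate quadratic function is not. However, the construction of [6] also applies to discrete distributions, and for these the argument fails. A single linear form can separate all the points of $\{0,1\}^d$. A quadratic function has about $d^2/2$ coefficients and a unit has about $d$ weights, so one might hope to manage with $d/2$ units. We know of no earlier lower bound for logistic networks that excludes this.

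The closest work on binary variables is by Montúfar and Rauh [13]. They approximate spaces of polynomials on the cube by softplus units, covering all pairwise interactions with $d-1$ units. Their networks describe restricted Boltzmann machines, whose output weights are all 1. For such machines lower bounds can be obtained by counting modes [12], but that method does not apply to free output weights. Recent bounds for sigmoid networks that compute Boolean-valued functions, a different problem, are given in [9].

We prove that $d-O(d^{39/40})$ units are necessary, so the leading term of $d+1$ cannot be improved even for binary features. More precisely, for $1\le N\le d$, the interactions approximable by $N$ logistic units form a set of dimension

$$Nd-\tfrac12N^2+O(d^{39/20}).$$

Thus about $N^2/2$ of the weights are unavoidably wasted. The main tool is a linearization lemma, which takes the place of differentiation on the cube and is uniform in the size of the weights.

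## 2. Bayesian decision theory for binary features

Let both a priori probabilities be positive. Let each state-conditional probability on $\{0,1\}^d$ be the exponential of a polynomial of degree at most two. This is the quadratic exponential, or Ising, model [2]. Then

$$g(x)=A_0+\sum_a A_ax_a+\sum_{a<b}A_{ab}x_ax_b. \tag{2}$$

We call $A=(A_{ab})_{a<b}\in\mathbf R^{\binom d2}$ the *interactions* of $g$. Every $A$ occurs. We write $p$ for the distribution of $x$ and $[d]$ for $\{1,\dots,d\}$.

A network with $N$ hidden units and activation function $h$ has output $\sigma(f)$, where

$$f(x)=\sum_{l=1}^N\alpha_l\,h(w_l\cdot x+t_l)+t_0. \tag{3}$$

Every point of the cube has positive probability. Hence $\sigma(f)\to\sigma(g)$ in $L^2(p)$ if and only if $f\to g$ at every point of the cube.

Let $\mathcal A_N$ be the set of interactions of those polynomials (2) which are pointwise limits of functions (3). Direct connections from the input to the output add an affine function to $f$. They do not change $\mathcal A_N$ if their coefficients converge. To allow for divergent coefficients, we write $\mathcal A_N^+\supset\mathcal A_N$ for the corresponding set when an arbitrary affine function may be added to each $f$.

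### 2.1 Network of Ito and Srinivasan

Let $h\in C^2(\mathbf R)$ be bounded and nonconstant. Then $(h')^2$ is nonconstant, so $h'(t)h''(t)\ne0$ for some $t$. As $\delta\to0$,

$$\frac{h(t+\delta y)-h(t)}{\delta h'(t)}\to y,\qquad \frac{2\,(h(t+\delta y)-h(t)-\delta h'(t)y)}{\delta^2h''(t)}\to y^2 .$$

The construction of [6] uses one unit for each square and one more for all the linear terms together. It therefore approximates $\frac12x^{T}\Gamma x$ plus any affine function with $\operatorname{rank}\Gamma+1$ units, for every symmetric matrix $\Gamma$.

### 2.2 Ledermann's bound

On the cube $x_a^2=x_a$, so the diagonal of $\Gamma$ is at our disposal. Lowering the rank by changing the diagonal is a classical problem of factor analysis [8, 14]. We recall two consequences, for $h$ as in 2.1 and $1\le N\le d$.

First, the symmetric matrices of rank $N-1$ have dimension $(N-1)d-\binom{N-1}2$. Forgetting the diagonal loses at most $d$ dimensions. Hence $\mathcal A_N$ contains a semialgebraic set of dimension at least $Nd-\frac12N^2-O(d)$.

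Second, $\mathcal A_N$ has an interior point if $N\ge d-\sqrt{2d}+2$. Put $\kappa=d-N+1$, so that $\binom\kappa2\le d-\kappa$. Consider the matrices

$$\Gamma=\begin{pmatrix}H^TG^{-1}H&H^T\\ H&G\end{pmatrix},$$

where $G$ is symmetric and invertible of size $d-\kappa$. They have rank $N-1$. Take $G=I$, and let the rows of $H$ be the vectors $e_a+e_b$, $a<b\le\kappa$, followed by zero rows. The entries of $H$ and the off-diagonal entries of $G$ can be varied freely. Each remaining interaction can be varied separately through one diagonal entry of $G$. So the map from $(G,H)$ to the interactions is a submersion at this point.

### 2.3 Definable activation functions

A lower bound requires some condition on $h$, as the constructions in [11] suggest. For $w=(1,2,\dots,2^{d-1})$, the values $w\cdot x$ are the integers $0,\dots,2^d-1$. There is a bounded smooth $h$ whose values on successive blocks of $2^d$ integers list all the rational vectors of $[-1,1]^{2^d}$. With this $h$, one unit approximates every function on the cube.

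Following [10], we exclude such oscillation by assuming that $h$ is *definable* in an o-minimal expansion of the real field. The logistic, hyperbolic tangent, softplus and ReLU functions are definable [15]. We use the following facts from [3].

- **(a)** A nonempty definable set has a dimension $M$, equal to that of its closure. Its projection to some $M$ coordinates has an interior point. If $M$ is less than the ambient dimension, the set is null and nowhere dense. The boundary of a definable set is null.
- **(b)** A definable family of nonempty sets has a definable choice function.
- **(c)** The domain of a definable function splits into finitely many definable cells. On each cell, the function is the restriction of a $C^1$-function defined on an open set.
- **(d)** In a definable family of functions on intervals, each member is $C^1$ and monotone between a uniformly bounded number of break points.

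## 3. Main Theorem

We first prove a statement of linear algebra, and then apply it to the derivatives of a network with respect to the interactions of its target. In 3.1 and 3.2, $V$ is a finite-dimensional Euclidean space, $1\le N\le d$, and $L_1,\dots,L_d:\mathbf R^N\to V$ are arbitrary linear maps. Quotients of $V$ carry the quotient norm. The constants in $O(\cdot)$ are absolute.

### 3.1. Sampling lemmas

Let $(v_i)_{i\in I}$ be a finite family of vectors. We call $J\subset I$ a *spanner* if $(v_i)_{i\in J}$ is linearly independent and every member of the family is a combination of these vectors with coefficients in $[-1,1]$. The next lemma is well known; see [1].

**Lemma 1.** Every finite family has a spanner.

*Proof.* Among the bases of the span contained in the family, choose one whose determinant is largest in absolute value, and apply Cramer's rule. ∎

We always draw a spanner uniformly from all spanners, using fresh randomness. If the family is random and its distribution is invariant under a group of permutations of $I$, then so is the distribution of $J$. This use of symmetry follows the sampling lemma of geometric optimization [5].

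**Lemma 2.** Let $D\subset V$ be a subspace, and let $c_1,\dots,c_j$ be independent and uniform in $[d]$. There is a random subspace $D'\supset D$ with $\mathbb E\dim D'\le\dim D+d^2/j$ such that, for all $b\in[d]$ and $v\in\mathbf R^N$,

$$\operatorname{dist}(L_bv,D')\le N^2\max_i\operatorname{dist}(L_{c_i}v,D).$$

*Proof.* Passing to $V/D$, we may suppose that $D=0$. Write $L_av=\sum_{r=1}^N\lambda_{ar}(v)e_{ar}$, using an orthonormal basis of the image of $L_a$ and padding with zero terms. Then $|\lambda_{ar}(v)|\le|L_av|$.

For each $b$, draw a spanner of the $N(j+1)$ functionals belonging to the list $(c_1,\dots,c_j,b)$. It has at most $N$ members. Let $n_b$ of them belong to the last position. If $b$ is uniform, the positions are exchangeable, so $\sum_b\mathbb En_b\le dN/(j+1)$.

Expanding each $\lambda_{br}$ in this spanner gives $L_b=L_b'+L_b''$, where

$$|L_b'v|\le N^2\max_i|L_{c_i}v|,\qquad \operatorname{rank}L_b''\le n_b .$$

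Take $D'=\sum_b\operatorname{Im}L_b''$. ∎

### 3.2. Linearization on the cube

In the next lemma, $v_S$ may depend on $S$ in any way and may be arbitrarily large. The conclusion is essentially that, modulo a subspace of dimension $o(d^2)$, it can be replaced by an additive function $\sum_{a\in S}\gamma_a$.

**Lemma 3.** Let $\varepsilon>0$, and let $\theta_{ab}=\theta_{ba}\in V$ for $a\ne b$. Suppose that for every $S\subset[d]$ there is $v_S\in\mathbf R^N$ with

$$\Big|\sum_{a\in S}L_av_S-\sum_{a,b\in S,\ a<b}\theta_{ab}\Big|\le\varepsilon. \tag{4}$$

Then there are $\gamma_1,\dots,\gamma_d\in\mathbf R^N$ and a subspace $D\subset V$ of dimension $O(d^{39/20})$ such that

$$\operatorname{dist}(L_a\gamma_b+L_b\gamma_a-\theta_{ab},\,D)\le C\varepsilon\qquad(a\ne b), \tag{5}$$

where $C$ depends only on $d$.

*Proof.* For bounded $d$ we can take for $D$ the span of the $\theta_{ab}$, so let $d$ be large. Put

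$$j=\lfloor d^{1/20}\rfloor,\quad n=\lceil d/j\rceil,\quad \nu=j^4,\quad k=j+2(\nu+1),\quad m=j^{11}.$$

We shall obtain $\dim D=O(d^2/j)$.

Write $y\equiv y' \pmod D$ if $\operatorname{dist}(y-y',D)$ is at most $\varepsilon$ times a constant depending only on $d$. A *random list* has independent uniform entries in $[d]$. We use the same letter for a list and for the set of its entries. Put $\theta_{aa}=0$ and

$$R(T)=\sum_{a\in T}\big(\operatorname{Im}L_a+\operatorname{span}\{\theta_{ab}:b\in[d]\}\big).$$

Then $\dim R(T)\le2d|T|$, and (4) gives

$$L_av_{T\cup\{a\}}\equiv0\pmod{R(T)}\qquad(a\in[d],\ T\subset[d]). \tag{6}$$

The proof has four steps. The first two make $v_S$ additive on a random set of $k$ coordinates. The third splits the resulting equation into one equation for each pair. The fourth passes from $k$ coordinates to all $d$.

**Step 1. Small spaces attached to pairs.** Draw independent random lists $B,B'$ of length $n$. Put $D_1=R(B\cup B')$, so that $\dim D_1=O(d^2/j)$.

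For $a\ne b$, consider the family of vectors $v_{T\cup\{a,b'\}}$, indexed by the subsets $T\subset B$ and by the $n+1$ positions of $b'$ in the list $(B',b)$. Draw a spanner. Let $Z_{ab}\subset V$ be spanned by the images under $L_a$ of its members that belong to the last position. Put $Z_{aa}=0$.

By (6), the other members of the spanner have images $\equiv0\pmod{D_1}$. Hence, for all $a,b$ and all $T\subset B$,

$$L_av_{T\cup\{a,b\}}\equiv z\pmod{D_1}\quad\text{for some }z\in Z_{ab}. \tag{7}$$

For $a=b$ this is (6) itself. If $a$ and $B$ are fixed and $b$ is uniform, the $n+1$ positions are exchangeable. Therefore

$$\mathbb E\dim Z_{ab}\le N/(n+1)\le j. \tag{8}$$

**Step 2. Additive solutions on random sets.** Draw further independent random lists $c$ and $s$, of lengths $j$ and $k$. Put $S=c\cup s$ and $\ell=j+k-1=O(j^4)$. The entries of $(c,s)$ are distinct except with probability $O(\ell^2/d)=O(1/j)$.

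Fix $i\le j$. Form a list of length $n+\ell$ consisting of $B$ followed by $(c,s)$ with $c_i$ deleted. To each set $I$ of at most $\ell$ positions attach the vector $v_{T(I)\cup\{c_i\}}$, where $T(I)$ is the set of entries at those positions. This family contains $v_S$.

Draw a spanner, which consists of at most $N$ sets $I$. Given $c_i$, the positions are exchangeable. So the probability that some chosen $I$ contains two of the last $\ell$ positions is at most

$$N\binom\ell2^2\Big/\binom{n+\ell}2\le\frac{N\ell^4}{n^2}=O(j^{18}/d)=O(j^{-2}).$$

If no chosen $I$ does so, then (7) applies to every member of the spanner, with $a=c_i$ and some $b\in S$. Thus, except with probability $O(1/j)$, we have for all $i\le j$

$$L_{c_i}v_S\equiv\sum_{b\in S}z_{ib}\pmod{D_1},\qquad z_{ib}\in Z_{c_ib}. \tag{9}$$

Let $\mathbf L:\mathbf R^N\to(V/D_1)^j$ be the map $v\mapsto(L_{c_i}v)_i$, and let $\mathbf L^+$ be its Moore–Penrose inverse. Reading vectors modulo $D_1$, define

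$$X_b=\mathbf L^+(Z_{c_1b}\times\dots\times Z_{c_jb})\subset\mathbf R^N\qquad(b\in[d]).$$

By (8), $\mathbb E\dim X_b\le j^2$ for an independent uniform $b$. Since $Z_{aa}=0$, the same bound holds for $b=c_i$.

When (9) holds, put $u_b=\mathbf L^+(z_{ib})_i\in X_b$ for $b\in S$. The map $\mathbf L\mathbf L^+$ is the orthogonal projection onto the image of $\mathbf L$. Applying it to (9) gives

$$L_{c_i}\Big(v_S-\sum_{b\in S}u_b\Big)\equiv0\pmod{D_1}\qquad(i\le j).$$

Lemma 2, applied to $D_1$ and $c$, provides a subspace $D_1'$ for which

$$L_a\Big(v_S-\sum_{b\in S}u_b\Big)\equiv0\pmod{D_1'}\qquad(a\in[d]). \tag{10}$$

Put

$$D_2=D_1'+R(c)+\sum_{a\in[d]}L_aX_a+\sum_{a\in[d]}\sum_{i\le j}L_aX_{c_i}.$$

Its expected dimension is $O(d^2/j+dj^3)=O(d^2/j)$. Neither $D_2$ nor the spaces $X_b$ depend on $s$.

Substitute (10) into (4), and write $u_i$ for $u_{s_i}$. Except with probability $O(1/j)$, the list $s$ has distinct entries and admits vectors $u_i\in X_{s_i}$ with

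$$\sum_{i<i'}y_{ii'}\equiv0\pmod{D_2},\qquad y_{ii'}=L_{s_i}u_{i'}+L_{s_{i'}}u_i-\theta_{s_is_{i'}}. \tag{11}$$

With the constant in (11) fixed, call such a list *solvable*. By Markov's inequality we can fix $D_2$ and the spaces $X_b$ so that

$$\dim D_2=O(d^2/j),\qquad \frac1d\sum_b\dim X_b=O(j^2),\qquad \Pr(s\text{ is not solvable})=O(1/j). \tag{12}$$

**Step 3. Separation of the pairs.** For each solvable list fix one solution of (11). This defines vectors $y_{ii'}(s)$. For all other lists put $y_{ii'}(s)=0$.

Draw $m$ random lists $t^1,\dots,t^m$ of length $k$, independent of each other and of $s$. Let $T$ be the set of all their entries, and put

$$D_3=D_2+R(T)+\sum_{a\in[d]}\sum_{b\in T}L_aX_b.$$

By (12), the expected increase in dimension is $O(mkdj^2)=O(dj^{17})=O(d^2/j)$.

Fix $i<i'$. Let $s^r$ be the list $t^r$ with its entries at positions $i,i'$ replaced by $s_i,s_{i'}$. If $s^r$ is solvable, every term of its equation (11) other than $y_{ii'}(s^r)$ involves an entry of $t^r$, and so lies in $D_3$. Hence in all cases

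$$y_{ii'}(s^r)\equiv0\pmod{D_3}\qquad(r=1,\dots,m).$$

Given $s_i=a$ and $s_{i'}=b$, the $m+1$ vectors $y_{ii'}(s),y_{ii'}(s^1),\dots,y_{ii'}(s^m)$ are independent and identically distributed. They lie in $L_aX_b+L_bX_a+\mathbf R\theta_{ab}$. Draw a spanner of them. It contains the first vector with probability at most

$$\frac{\dim X_a+\dim X_b+1}{m+1}.$$

If it does not contain the first vector, then $y_{ii'}(s)\equiv0\pmod{D_3}$. Averaging over $a,b$ and summing over $i<i'$, we find a total failure probability of $O(k^2j^2/m)=O(1/j)$.

By Markov's inequality we can therefore fix $D_3$, of dimension $O(d^2/j)$, with the following property. Except with probability $O(1/j)$, a random list $s$ admits vectors $u_i\in X_{s_i}$ with

$$\operatorname{dist}(L_{s_i}u_{i'}+L_{s_{i'}}u_i-\theta_{s_is_{i'}},\,D_3)\le C_0\varepsilon\qquad\text{for all }i<i'. \tag{13}$$

Here $C_0$ depends only on $d$.

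**Step 4. One solution for all coordinates.** Write the random list as

$$s=(c_1',\dots,c_j',a_0,b_0,\dots,a_\nu,b_\nu).$$

Put $X=X_{c_1'}\times\dots\times X_{c_j'}$. By (12), $\mathbb E\dim X=O(j^3)$. For $u=(u_1,\dots,u_j)\in X$, say that $v\in\mathbf R^N$ *extends $u$ to $a$* if

$$\operatorname{dist}(L_{c_i'}v+L_au_i-\theta_{c_i'a},\,D_3)\le C_0\varepsilon\qquad(i\le j).$$

Let $F_{ab}$ be the set of $u\in X$ having an extension $v$ to $a$ and an extension $v'$ to $b$ such that

$$\operatorname{dist}(L_av'+L_bv-\theta_{ab},\,D_3)\le C_0\varepsilon. \tag{14}$$

The set $F_{ab}$ is a linear preimage of the sum of a compact convex set and a subspace in $(V/D_3)^{2j+1}$. It is therefore closed and convex. By (13), the sets $F_r=F_{a_rb_r}$, $0\le r\le\nu$, have a common point except with probability $O(1/j)$.

Let $u^{(r)}$ be the point of least norm in $\bigcap_{r'\ne r}F_{r'}$, or $0$ if this set is empty. We claim that if all the $F_r$ have a common point, then $u^{(r)}\notin F_r$ for at most $\dim X$ values of $r$.

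Let $u^*$ be the common point of least norm. If $u^*=0$, the claim is clear. Otherwise the open ball of radius $|u^*|$ about $0$ misses $\bigcap_rF_r$. By Helly's theorem, it misses the intersection of some subfamily of at most $\dim X$ of the $F_r$. For every $r$ outside this subfamily, uniqueness of the point of least norm gives $u^{(r)}=u^*\in F_r$. This proves the claim.

The $\nu+1$ pairs are exchangeable, so

$$\Pr(u^{(0)}\notin F_{a_0b_0})\le O(1/j)+\frac{\mathbb E\dim X}{\nu+1}=O(1/j).$$

Apply Lemma 2 to $D_3$ and $c'$, and call the resulting subspace $D_4$. Neither $u^{(0)}$ nor $D_4$ depends on $(a_0,b_0)$. By Markov's inequality we can fix $c'$, $u=u^{(0)}$ and $D_4$ so that $\dim D_4=O(d^2/j)$ and $u\in F_{ab}$ for all but $O(d^2/j)$ pairs $(a,b)$.

For each $a$, let $\gamma_a$ be an extension of $u$ to $a$, or $0$ if there is none. Suppose that $u\in F_{ab}$, with $v,v'$ as in (14). Both $v$ and $\gamma_a$ extend $u$ to $a$, so $L_{c_i'}(v-\gamma_a)\equiv0\pmod{D_3}$ for every $i$. By Lemma 2, $L_b(v-\gamma_a)\equiv0\pmod{D_4}$. In the same way, $L_a(v'-\gamma_b)\equiv0\pmod{D_4}$. Hence (14) gives (5) for this pair, with $D_4$ in place of $D$.

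Finally, let $D$ be spanned by $D_4$ and the vectors $L_a\gamma_b+L_b\gamma_a-\theta_{ab}$ of the $O(d^2/j)$ exceptional pairs. ∎

### 3.3. Lower bound for the discriminant function

The argument uses only the first layer of the network, so we state it for a wider class of models. Let $1\le N\le d$, and let $\Psi:\mathbf R^N\times\mathbf R^q\to\mathbf R$ be definable. Consider the functions

$$x\mapsto\Psi(Wx,\beta)+\xi\cdot x,\qquad W\in\mathbf R^{N\times d},\quad \beta\in\mathbf R^q,\quad \xi\in\mathbf R^d. \tag{15}$$

**Theorem 4.** Let $\mathcal A$ be the set of interactions of the polynomials (2) which are pointwise limits on the cube of functions (15). Then $\mathcal A$ is definable, and

$$\dim\mathcal A\le Nd-\binom N2+q+O(d^{39/20}). \tag{16}$$

The implied constant does not depend on $\Psi$.

*Proof.* The cube is finite, so membership in $\mathcal A$ is a first-order condition, and $\mathcal A$ is definable. We may suppose that $M=\dim\mathcal A\ge1$. By (a), the projection of $\mathcal A$ to some $M$ coordinates contains a bounded open box $U$.

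By (b), we can choose definably, for $\tau\in U$, an approximable polynomial $g_\tau$ whose interactions in these $M$ coordinates are $\tau$. We can also choose $W,\beta,\xi$ as definable functions of $(\tau,\delta)$, $\delta>0$, so that the errors

$$E_S(\tau,\delta)=\Psi(W1_S,\beta)+\xi\cdot1_S-g_\tau(1_S)\qquad(S\subset[d])$$

satisfy $|E_S|\le\delta$. Here $1_S$ is the indicator vector of $S$. All gradients below are taken with respect to $\tau$.

By (d), on every segment of $U$ parallel to an axis, $E_S$ has a number of monotone pieces bounded independently of the segment and of $\delta$. Its variation on each piece is at most $2\delta$. Fubini's theorem gives

$$\sum_S\int_U|\nabla E_S|\,d\tau\to0\qquad(\delta\to0).$$

Take $\varepsilon>0$ with $C\varepsilon<M^{-1/2}$, where $C$ is the constant of Lemma 3. Fix $\delta$ so small that, on a set of $\tau$ of positive measure, $|\nabla E_S|\le\varepsilon$ for all $S$.

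By (a) and (c), we can choose $\tau$ in this set with two further properties. First, $W,\beta,\xi$ and the coefficients of $g_\tau$ are $C^1$ near $\tau$. Second, for each $S$, the point $(W1_S,\beta)$ stays in one cell of a decomposition (c) for $\Psi$ as the parameter varies near $\tau$. The chain rule then applies at $\tau$, using the $C^1$-extension of $\Psi$ from that cell. Let $v_S\in\mathbf R^N$ consist of the first $N$ partial derivatives of this extension at $(W1_S,\beta)$.

Let $D_0\subset\mathbf R^M$ be spanned by the gradients of the components of $\beta$ and $\xi$ and of the coefficients $A_0,A_1,\dots,A_d$ of $g_\tau$. Then $\dim D_0\le q+2d+1$. In $V=\mathbf R^M/D_0$ put

$$L_av=\sum_{l=1}^Nv_l\nabla W_{la},\qquad\theta_{ab}=\nabla A_{ab}.$$

The image of $\nabla E_S$ in $V$ is the vector inside the norm in (4). So Lemma 3 applies, and gives vectors $\gamma_a$ and a subspace $D$.

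Let $\gamma:\mathbf R^d\to\mathbf R^N$ send $e_a$ to $\gamma_a$. The vectors $L_a\gamma_b+L_b\gamma_a$ are the images, under one linear map, of

$$(\mathrm{id}\otimes\gamma)(e_a\otimes e_b+e_b\otimes e_a).$$

The map $\mathrm{id}\otimes\gamma$ annihilates the symmetric square of $\ker\gamma$, and $\dim\ker\gamma\ge d-N$. Hence the vectors $L_a\gamma_b+L_b\gamma_a$ span a space $Y$ with

$$\dim Y\le\binom{d+1}2-\binom{d-N+1}2=Nd-\binom N2. \tag{17}$$

Let $Y'\subset\mathbf R^M$ be the preimage of $Y+D$. The standard basis vectors of $\mathbf R^M$ occur among the $\nabla A_{ab}$. By (5), each is at distance less than $M^{-1/2}$ from $Y'$. A unit vector orthogonal to $Y'$ would thus have all its coordinates smaller than $M^{-1/2}$ in absolute value, which is impossible. Hence $Y'=\mathbf R^M$, and $M\le\dim D_0+\dim Y+\dim D$. This is (16). ∎

**Theorem 5.** There is an absolute constant $K$ such that the following holds for every definable $h$ and $1\le N\le d$.

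1. If $N\le d-Kd^{39/40}$, there is a closed null set in $\mathbf R^{\binom d2}$ with the following property. For every two-category problem of Section 2 whose interactions lie outside this set,
$$\inf_f\|\sigma(f)-P(\omega_1|\cdot)\|_{L^2(p)}>0,\qquad\inf_f\|f-g\|_{L^2(p)}>0 .$$
The infima are over all networks (3), and direct connections are allowed.

2. If $h$ is also bounded, nonconstant and of class $C^2$, then
$$\dim\mathcal A_N=Nd-\tfrac12N^2+O(d^{39/20}),$$
and $\mathcal A_N$ has an interior point when $N\ge d-\sqrt{2d}+2$.

*Proof.* A network with direct connections has the form (15) with $q=2N+1$. By (16) and the identity in (17),

$$\dim\mathcal A_N^+\le\binom d2-\binom{d-N+1}2+O(d^{39/20}).$$

If $K$ is large and $d-N\ge Kd^{39/40}$, the right hand side is less than $\binom d2$. By (a), the closure of $\mathcal A_N^+$ is then null. If either infimum is zero, $g$ is a pointwise limit of networks, and so its interactions belong to $\mathcal A_N^+$. This proves part 1.

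In part 2, the upper estimate of the dimension follows from (16). The lower estimate and the interior point were obtained in 2.2. ∎

## 4. Discussions

Let $N(d)$ be the least number of logistic hidden units with which the a posteriori probability of every pairwise binary problem can be approximated with arbitrary accuracy. Theorem 5 and the construction of [6] give

$$d-Kd^{39/40}\le N(d)\le d+1 .$$

The lower bound carries over to other discrete features with a quadratic log ratio, such as counts with pairwise interactions. It is enough that every point of $\{0,1\}^d$ has positive probability, since we can then restrict the network to those points.

Theorem 4 also covers deeper networks with definable activation functions. If the layers after the first receive only the outputs of earlier hidden layers and contain $o(d^2)$ parameters in all, the first layer must still have $d-o(d)$ units.

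We have not tried to optimize the exponent $39/40$, and the bound is informative only for large $d$. By 2.2, the exponent in part 1 of Theorem 5 cannot be lowered below $1/2$. We do not know whether $1/2$ is attainable. The theorem shows that the approximation error is positive, but does not estimate it. It also concerns the a posteriori probability itself, and leaves open how many units are needed to reproduce only the sign of $g$.
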